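# Agnostic Learning of Tree Automata with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that agnostically learns tree automata with membership queries, when the input trees come from a given probabilistic grammar whose nonterminals may be hidden. Nothing is assumed about the labels. The classifier returned has error within $\varepsilon$ of the best deterministic, probabilistic or bounded weighted tree automaton with $n$ states. The algorithm truncates the singular values of blocks of the Hankel matrix of the labels. Our main structural result is that these truncations combine into one orthogonal projection, although the grammar may generate exponentially many tree shapes. As applications we obtain agnostic query learners for context-free grammars from structural data, for finite and visibly pushdown automata on strings generated by a grammar, and for halfspaces and decision trees under any distribution given by a sum-product network.

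## 1 Introduction

Tree automata are the basic finite-state classifiers for parse trees, programs and structured documents. They can be learned efficiently from a teacher who answers queries. Sakakibara (1990) showed this by extending the algorithm of Angluin (1987), and deduced that context-free grammars can be learned from structural data. Refinements and weighted versions followed (Habrard and Oncina, 2006; Drewes and Högberg, 2007; Marušić and Worrell, 2015; Nitay et al., 2021). All these guarantees require the teacher to agree exactly with a small automaton. They say nothing about a teacher who agrees with one on 99% of the inputs.

In this paper we remove that requirement. Trees are drawn from a given latent-variable probabilistic context-free grammar (PCFG), and the teacher is an arbitrary function. Our algorithm runs in polynomial time and matches the error of the best $n$-state tree automaton up to $\varepsilon$. To our knowledge it was open whether this is possible. Both the queries and a restriction on the distribution appear to be needed. Without queries the problem contains learning parity with noise, and queries do not help in distribution-free agnostic learning (Feldman, 2009).

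Earlier work on unreliable teachers for automata treats random persistent errors on uniformly distributed strings (Ron and Rubinfeld, 1995), or adversarial errors at a cost polynomial in their number (Angluin et al., 1997). In our setting the errors are adversarial and there may be exponentially many. Agnostic query learners are known for parities and decision trees under the uniform distribution (Goldreich and Levin, 1989; Gopalan et al., 2008). For halfspaces under the Gaussian distribution on $\mathbb R^k$, Diakonikolas et al. (2024) achieve time $\mathrm{poly}(k)2^{\mathrm{poly}(1/\varepsilon)}$. Blanc et al. (2023) lift uniform-distribution learners to distributions given by shallow decision trees. Our results for halfspaces and decision trees are fully polynomial and hold for every sum-product network.

We use several known techniques. Truncation from the leaves to the root is the hierarchical SVD of Grasedyck (2010), which Nouy (2019) carries out from function evaluations. Bakshi et al. (2025) show that a sweep with enlarged bond dimension learns matrix product states agnostically from copies of a quantum state. Rabusseau et al. (2016) obtain and truncate the SVD of the context-by-tree Hankel matrix of a known automaton through finite Gram matrices. We estimate Gram matrices from pairs of queries, as Goldreich and Levin (1989) and Kushilevitz and Mansour (1993) estimate Fourier weights.

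The new difficulty is that the shape of the input is random. The tensor methods above work on one fixed tree, whereas a learner may never see the same shape twice. Treating the automaton as a branching program does not help, since this can increase its size superpolynomially even for a fixed shape (Razgon, 2014; Capelli et al., 2026). Features must therefore be shared among shapes. Features of siblings are also multiplied together, so a constant-factor loss at each node would become exponential. We arrange the truncations so that their errors are mutually orthogonal.

Section 2 states the main theorem and this structural result. Section 3 computes the truncations from queries, Section 4 turns them into a classifier, and Section 5 gives applications. The proofs of the theorems are in the appendices.

### 1.1 Notation

For a distribution $\mu$ on a finite set, $L^2(\mu)$ is the space of real functions with inner product $\langle f,g\rangle=\mathbb E_\mu[fg]$ and norm $\|f\|$. The operator norm is $\|\cdot\|_{\mathrm{op}}$ and the Hilbert–Schmidt (Frobenius) norm is $\|\cdot\|_F$. We write $\otimes$ for the tensor product and $\mathrm{clip}(v)$ for the point of $[-1,1]$ nearest to $v$, and we set $\mathrm{sign}(0)=1$. Throughout, $\varepsilon,\delta\in(0,1)$. As is usual for spectral algorithms, running times refer to exact real arithmetic, including square roots and symmetric eigendecompositions.

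## 2 Agnostic Learning of Tree Automata and Truncation of Hankel Blocks

We first define the learning problem. We then put the source in a form where each nonterminal cuts a tree in at most one place, and analyze the effect of truncating at all these cuts.

### 2.1 Tree Automata and Probabilistic Grammars

A *tree* over a finite alphabet $\Sigma$ is either a leaf $\sigma\in\Sigma$ or a term $\sigma(t_1,t_2)$, where $t_1,t_2$ are trees. Its number of nodes is $|t|$. A *context* $c$ is a tree in which one leaf is a hole, and $c[t]$ is the result of filling the hole with $t$.

A *weighted tree automaton* (WTA) with $n$ states consists of vectors $\alpha,\omega_\sigma\in\mathbb R^n$ and bilinear maps $T_\sigma:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. It computes $g(t)=\alpha^\top\omega(t)$, where $\omega(\sigma)=\omega_\sigma$ and $\omega(\sigma(t_1,t_2))=T_\sigma(\omega(t_1),\omega(t_2))$. By bilinearity, every context $c$ has a vector $\alpha(c)\in\mathbb R^n$ with

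$$g(c[t])=\alpha(c)^\top\omega(t). \tag{1}$$

Thus the *Hankel matrix* $(g(c[t]))_{c,t}$ has rank at most $n$.

Let $\mathcal F_n$ be the set of functions with values in $[-1,1]$ that are computed by a WTA with $n$ states. The weights themselves are unrestricted. This class contains the deterministic bottom-up automata with $n$ states and outputs $\pm1$, and the expected outputs of probabilistic ones.

A *probabilistic tree grammar* $G$ has a start nonterminal and rules $A\to\sigma$ and $A\to\sigma(B,C)$. The rules of each nonterminal carry a probability distribution. We assume that derivations terminate almost surely, and write $\mu_G$ for the distribution of the generated tree. Nonterminals do not appear in that tree, so latent-variable PCFGs are included.

The learner may query an arbitrary labeling $y$ of trees by $\pm1$. The *loss* of a predictor $g$ with values in $[-1,1]$ is $\ell_g=(1-yg)/2$, and its *error* $\mathrm{err}(g)$ is its expected loss. For a $\pm1$-valued predictor this is the probability of a mistake.

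**Theorem 1.** *There is an algorithm that is given $G,n,N,\varepsilon,\delta$ with $\mu_G(|t|>N)\le\varepsilon/2$, makes membership queries to an arbitrary labeling $y$, and with probability at least $1-\delta$ returns a $\pm1$-valued classifier $s$ such that*

$$\mathrm{err}(s)\le\inf_{g\in\mathcal F_n}\mathrm{err}(g)+\varepsilon .$$

*It runs in time $\mathrm{poly}(|G|,n,N,1/\varepsilon,\log(1/\delta))$, and $s$ can be evaluated in polynomial time.*

*Proof.* See Appendix D. ∎

By Markov's inequality one may take $N=\lceil 2\,\mathbb E|t|/\varepsilon\rceil$. The bound involves no singular value, spectral gap or minimum rule probability.

### 2.2 Charts and Hankel Blocks

A *chart* is a grammar with nonterminals $1,\dots,m$, called *items*, and start item $m$. Each rule $r$ belongs to one item $a$ and has a probability $q_r>0$. The probabilities of the rules of each item sum to one. A rule of $a$ is either terminal or has two child items $b_1,b_2<a$. A *derivation* is a tree whose nodes are labeled by the rules applied. We require that every item occurs in some derivation from $m$, and that

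> no item occurs twice in a derivation from $m$.

We write $R$ for the number of rules and $N$ for a bound on the number of nodes in a derivation.

**Lemma 1.** *Suppose $\mu_G(|t|\le N)>0$. In polynomial time one can build a chart with $O(|G|N^3)$ rules, each carrying a symbol of $\Sigma$, such that replacing the rules of a random derivation by their symbols gives a tree distributed as $\mu_G$ conditioned on $|t|\le N$.*

*Proof.* Let $Z(A,j)$ be the probability that $A$ derives a tree with $j$ nodes. These numbers are computed by dynamic programming. Use items $(A,i,j)$, where $i$ is the preorder position of a node and $j$ is the size of its subtree, and order them by $j$.

A rule $A\to\sigma(B,C)$ of probability $q$ gives one rule of $(A,i,j)$ for each decomposition $j=1+j_1+j_2$. Its children are $(B,i+1,j_1)$ and $(C,i+1+j_1,j_2)$, and its probability is $qZ(B,j_1)Z(C,j_2)/Z(A,j)$. A rule $A\to\sigma$ gives a terminal rule of $(A,i,1)$ with probability $q/Z(A,1)$.

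For the start nonterminal $A_0$, merge the items $(A_0,1,j)$ with $j\le N$ into one start item, using the denominator $\sum_{j\le N}Z(A_0,j)$. Omit rules with zero numerator and unreachable items. The factors $Z$ telescope along every derivation, which gives the stated distribution. No item repeats, because $i$ identifies the node. ∎

Fix a chart. Let $\mathcal D_a$ be the set of derivations from item $a$, with distribution $\mu_a$, and put $\mathcal D=\mathcal D_m$ and $\mu=\mu_m$. Let $p_a$ be the probability that $a$ occurs in $d\sim\mu$. Counting nodes gives

$$\sum_a p_a=\mathbb E|d|\le N. \tag{2}$$

Let $\mathcal C_a$ be the set of contexts obtained from members of $\mathcal D$ by cutting out the subderivation at $a$. Since $a$ never repeats, $(c,t)\mapsto c[t]$ is a bijection from $\mathcal C_a\times\mathcal D_a$ to the derivations in $\mathcal D$ that contain $a$. The probability of a derivation is a product over its nodes. Hence there is a distribution $\nu_a$ on $\mathcal C_a$ with

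$$\mu(c[t])=p_a\,\nu_a(c)\,\mu_a(t). \tag{3}$$

The *Hankel block* of $g:\mathcal D\to\mathbb R$ at $a$ is the operator $H_a(g):L^2(\mu_a)\to L^2(\nu_a)$ defined by

$$(H_a(g)v)(c)=\mathbb E_{t\sim\mu_a}\big[g(c[t])\,v(t)\big].$$

It satisfies $\|H_a(g)\|_F^2=\mathbb E_{c\sim\nu_a,\,t\sim\mu_a}[g(c[t])^2]$.

We say that $g$ has *rank $(n,\eta)$* if every block $H_a(g)$ is within distance $\eta$, in the norm $\|\cdot\|_F$, of an operator of rank at most $n$. The approximations at different items need not be related. By (1), a WTA with $n$ states defines a function of rank $(n,0)$ on the chart of Lemma 1.

### 2.3 Truncation as an Orthogonal Projection

A *truncation* of the chart is a choice of subspaces $V_a\subseteq W_a\subseteq L^2(\mu_a)$, made in the order $a=1,\dots,m$. The space $W_a$ is determined by the earlier choices. It is spanned by

- the indicator of each terminal rule of $a$, and
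- for each rule $r$ of $a$ with children $b_1,b_2$, the functions $r(t_1,t_2)\mapsto v_1(t_1)v_2(t_2)$ with $v_1\in V_{b_1}$ and $v_2\in V_{b_2}$, extended by zero to derivations that start with another rule.

For $a<m$ the space $V_a$ is any subspace of $W_a$, and $V_m=W_m$. Let $\Lambda_a$ and $\Pi_a$ be the orthogonal projections onto $W_a$ and $V_a$. Put $P=\Lambda_m$.

The next theorem says that if each step discards only directions in which the Hankel block of $f$ is small, then $Pf$ retains nearly all the correlation of $f$ with every function of low rank. The function $f$ may itself be far from all such functions.

**Theorem 2.** *Let $f:\mathcal D\to\mathbb R$, and consider a truncation with $\|H_a(f)(\Lambda_a-\Pi_a)\|_{\mathrm{op}}\le\theta$ for all $a<m$. Then the following hold.*

*(i) Every $g$ of rank $(n,\eta)$ satisfies*
$$|\langle f-Pf,\,g\rangle|\le\sqrt N\,\big(\theta\sqrt n\,\|g\|+\eta\,\|f\|\big).$$

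*(ii) Every $g$ of rank $(n,0)$ satisfies*
$$\|f-Pf\|^2\le\|f-g\|^2+nN\theta^2.$$

*Proof.* See Appendix A. ∎

Neither bound depends on the number of items or on the number of tree shapes.

## 3 Computing the Projection

The blocks $H_a(f)$ are exponentially large, but Theorem 2 only concerns their restrictions to the spaces $W_a$. If all earlier spaces $V_b$ have dimension at most $D$, then $W_a$ has dimension at most $RD^2$. We can therefore work with a small Gram matrix.

Let $\phi_b(t)$ be the vector of values at $t$ of an orthonormal basis of $V_b$. Define a vector $\psi_a(t)$ with one block for each rule of $a$. All blocks are zero except that of the first rule $r$ of $t$, which equals

$$q_r^{-1/2}\ \text{ if } r \text{ is terminal},\qquad q_r^{-1/2}\,\phi_{b_1}(t_1)\otimes\phi_{b_2}(t_2)\ \text{ if } t=r(t_1,t_2). \tag{4}$$

Given $r$, the subderivations $t_1,t_2$ are independent. Hence the coordinates of $\psi_a$ form an orthonormal basis of $W_a$. In this basis the Gram matrix of the restriction of $H_a(f)$ to $W_a$ is

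$$\Gamma_a=\mathbb E\big[f(c[t])\,f(c[t'])\,\psi_a(t)\psi_a(t')^\top\big], \tag{5}$$

where $c\sim\nu_a$ and $t,t'\sim\mu_a$ are independent. This is where queries are essential: the same context is filled in two ways.

**Algorithm 1:** $\mathtt{Project}(f,D,\delta)$

1. For $a=1,\dots,m-1$:
   - form $\psi_a$ by (4);
   - by sampling (5), compute a symmetric $\hat\Gamma_a$ with $\|\hat\Gamma_a-\Gamma_a\|_F\le1/D$;
   - let the columns of $U_a$ be orthonormal eigenvectors for the $\min(D,\dim W_a)$ largest eigenvalues of $\hat\Gamma_a$;
   - set $\phi_a=U_a^\top\psi_a$, and let $V_a$ be the span of its coordinates.
2. Form $\psi_m$. By sampling, compute $\hat\beta$ within Euclidean distance $1/D$ of $\beta=\mathbb E_\mu[f\psi_m]$.
3. Return $h=\hat\beta^\top\psi_m$.

Each estimate is allowed to fail with probability $\delta/m$. The function $h$ is computed by a WTA on derivations, and its norm $\|h\|=\|\hat\beta\|_2$ is known exactly.

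**Theorem 3.** *Let $f:\mathcal D\to[-1,1]$. Algorithm 1 makes $O(R^2D^6\log(2R/\delta))$ queries to $f$ and runs in time $\mathrm{poly}(R,D,\log(1/\delta))$. With probability at least $1-\delta$, its truncation satisfies the hypothesis of Theorem 2 with $\theta=\sqrt{3/D}$, and $\|h-Pf\|\le1/D$.*

*Proof.* See Appendix B. ∎

This already gives agnostic regression. Since $h-Pf$ is orthogonal to $f-Pf$, Theorem 2(ii) yields $\|f-h\|^2\le\|f-g\|^2+4nN/D$ for every $g$ of rank $(n,0)$.

## 4 Classification Error of the Learned Predictor

The classifier sees only an *observation* $o(d)$ of the derivation $d$. We use three kinds: the tree of symbols, the string that the derivation yields, and the assignment produced by a sum-product network. Functions of the observation, such as the labeling $y$, are regarded as functions on $\mathcal D$.

For an output $h$ of Algorithm 1, define
$$\bar h(x)=\mathbb E[h(d)\mid o(d)=x],$$
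with $\bar h(x)=0$ if $x$ has probability zero. We call the observation map *parsable* if $o$ and $\bar h$ can be evaluated in polynomial time. Appendix D shows that all three kinds are parsable.

To pass from regression to classification we repeatedly fit the residual, as in agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). We also fit the residual multiplied by the current classifier. This is a form of multicalibration (Hébert-Johnson et al., 2018). As in Rothblum and Yona (2021) and Kim et al. (2022), it makes the guarantee hold under reweightings of the distribution.

**Algorithm 2:** $\mathtt{Classify}(y,n,\varepsilon,\delta)$

1. Set $D=\lceil192\,nN/\varepsilon^2\rceil$, $T=\lceil13/\varepsilon^2\rceil+1$ and $u=0$.
2. Repeat at most $T$ times:
   - put $f=(y-u)/2$ and $s=\mathrm{sign}(u)$;
   - for each of the two functions $z\in\{1,s\}$, compute $h_z=\mathtt{Project}(zf,D,\delta/(2T))$;
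   - if $\|h_z\|>\varepsilon/5$ for some $z$, choose one such $z$ and set $u\leftarrow\mathrm{clip}(u+2z\bar h_z)$; otherwise return $s$.
3. Return $\mathrm{sign}(u)$.

The function $u$ is stored as its list of updates. It depends only on the observation, and evaluating it requires no queries.

**Theorem 4.** *Consider a chart with a parsable observation map and an arbitrary labeling $y$. Algorithm 2 runs in time $\mathrm{poly}(R,n,N,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, its output $s$ satisfies*
$$\mathbb E_\mu\big[w\,(\ell_s-\ell_g)\big]\le\varepsilon$$
*for all $g:\mathcal D\to[-1,1]$ and $w:\mathcal D\to[0,\infty)$ such that $\|w\|\le1$ and both $w$ and $wg$ have rank $(n,\varepsilon/(8\sqrt N))$.*

*Proof.* See Appendix C. ∎

The choice $w=1$ gives $\mathrm{err}(s)\le\mathrm{err}(g)+\varepsilon$. The competitor $g$ may even depend on the hidden parts of the derivation.

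## 5 Applications

Each application needs a chart for the source and a rank bound for the competitors. We say that a class is *learned* in a given time if membership queries to an arbitrary labeling suffice to find, with probability $1-\delta$, a classifier whose error is within $\varepsilon$ of the best in the class. Factors polynomial in $\log(1/\delta)$ are omitted.

### 5.1 Context-Free Grammars and Strings

The *skeletons* of a context-free grammar are its parse trees with the nonterminal labels erased. For a grammar in Chomsky normal form with $n$ nonterminals, they are accepted by a nondeterministic tree automaton with $n$ states. The grammar is *structurally unambiguous* if that automaton is unambiguous, meaning that every tree has at most one accepting run. Sakakibara's algorithm is polynomial in the size of the minimal deterministic automaton for the skeletons, which can be exponential in $n$.

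We also consider inputs with no visible structure. A *string PCFG* has rules $A\to x$ and $A\to x\,B\,x'\,C\,x''$, where $x,x',x''$ are possibly empty words. The teacher and the classifier see only the generated string. For visibly pushdown automata (Alur and Madhusudan, 2004), we fix a partition of the letters into calls, returns and internal letters.

**Theorem 5.** *Suppose a derivation of the given grammar $G$ has more than $N$ nodes with probability at most $\varepsilon/2$. Write $\mathrm{poly}$ for $\mathrm{poly}(|G|,n,N,1/\varepsilon)$.*

*(i) If $G$ is a tree grammar, unambiguous tree automata with $n$ states are learned in time $\mathrm{poly}$.*

*(ii) If $G$ is a tree grammar, nondeterministic tree automata with $n$ states are learned in time $\mathrm{poly}\cdot(n+1)^{O(\sqrt{n\log(2N/\varepsilon)})}$.*

*(iii) If $G$ is a string PCFG, weighted string automata with $n$ states and values in $[-1,1]$ are learned in time $\mathrm{poly}$. These include deterministic finite automata.*

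*(iv) If $G$ is a string PCFG whose nonterminals derive only well-matched words, deterministic visibly pushdown automata with $n$ states and any stack alphabet are learned in time $\mathrm{poly}$.*

*Proof.* See Appendix E. ∎

Parts (i) and (ii) apply to the skeletons of structurally unambiguous grammars and of general grammars, respectively. In parts (iii) and (iv) the source may be ambiguous. The two halves of a string may also share a linear number of bits of information, as they do for random palindromes.

### 5.2 Sum-Product Networks

A *sum-product network* (Poon and Domingos, 2011) describes a distribution on $\{0,1\}^k$ by a circuit. Its leaves fix one variable. Its sum nodes form mixtures of distributions on the same set of variables, and its product nodes form products of distributions on disjoint sets. Polynomial-size networks represent hidden Markov models, latent tree models, Bayesian networks of bounded treewidth, and mixtures of such models with different structures.

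**Theorem 6.** *Under the distribution of any given sum-product network of size $S$ on $\{0,1\}^k$:*

*(i) halfspaces with arbitrary real weights are learned in time $\mathrm{poly}(S,k,1/\varepsilon)$;*

*(ii) decision trees with $n$ leaves are learned in time $\mathrm{poly}(S,k,n,1/\varepsilon)$.*

*Proof.* See Appendix F. ∎

Different product nodes may split the variables in incompatible ways, so the network need not follow any single variable order or tree.

### 5.3 Unknown Sources

The assumption that the source is given can be relaxed in two ways. The first applies when a treebank of full derivations is available. The second applies to an unknown latent-variable source whose $\chi^2$-divergence from a known grammar is polynomially bounded. It uses no samples from that source.

**Theorem 7.**

*(i) Estimate the rule probabilities of a chart by their relative frequencies in $M$ independent derivations. The resulting distribution is at expected total variation distance at most $\sqrt{NR/M}$ from $\mu$.*

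*(ii) Let $G$ be a tree grammar in which every tree has at most one derivation, with $\mu_G(|t|\le N)>0$, and let $K\ge1$. In time $\mathrm{poly}(|G|,n,k,N,K,1/\varepsilon,\log(1/\delta))$ one can compute from membership queries a classifier $s$ with the following property, with probability at least $1-\delta$. For every distribution $\mu'$ computed by a WTA with $k$ states such that*
$$\sum_t\frac{\mu'(t)^2}{\mu_G(t)}\le K^2\qquad\text{and}\qquad\mu'(|t|>N)\le\varepsilon/2,$$
*the error of $s$ under $\mu'$ is within $\varepsilon$ of the best error in $\mathcal F_n$ under $\mu'$.*

*Proof.* See Appendix G. ∎

Running the learner on a source at total variation distance $\tau$ from the true one adds at most $2\tau$ to its excess error. By part (i), polynomially many sample derivations can therefore replace knowledge of the rule probabilities in Theorems 1, 5 and 6.

## 6 Conclusion

Tree automata are agnostically learnable with membership queries in polynomial time under any given probabilistic grammar. The reason is that truncations of the Hankel blocks of a chart have mutually orthogonal errors, each of which is nearly uncorrelated with every function of low rank.

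The classifier we return is not itself a deterministic automaton, and we have not optimized the exponents. We also leave open whether an arbitrary unknown latent-variable source can be handled from samples of observed trees alone.

## A Proof of Theorem 2

We express $P$ as a product of local operators, one for each item, and then show that the partial products form a decreasing chain of orthogonal projections.

Write $(\Pi_bv)(t)=\sum_{t'\in\mathcal D_b}K_b(t,t')v(t')$. If item $b$ occurs in a derivation $d$, let $d|_b$ be the subderivation at its unique occurrence, and let $d[b\leftarrow t']$ be the result of replacing that subderivation by $t'$. Define an operator $Q^a_b$ on $L^2(\mu_a)$ by

$$(Q_b^av)(d)=\begin{cases}\sum_{t'\in\mathcal D_b}K_b(d|_b,t')\,v(d[b\leftarrow t'])&\text{if $b$ occurs in $d$},\\ v(d)&\text{otherwise}.\end{cases}$$

Then $Q^a_a=\Pi_a$, and $Q^a_b=I$ for $b>a$.

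**Lemma 2.** *For every item $a$ we have $Q^a_{a-1}\cdots Q^a_1=\Lambda_a$.*

*Proof.* We use induction on $a$. Splitting $\mathcal D_a$ according to the first rule decomposes $L^2(\mu_a)$ into orthogonal summands. Each $Q^a_b$ with $b<a$ preserves them, since it does not change the first rule.

The summand of a terminal rule lies in $W_a$, and all these operators act on it as the identity. This also covers the case $a=1$.

The summand of a rule with children $b_1,b_2$ is $L^2(\mu_{b_1})\otimes L^2(\mu_{b_2})$, with the inner product scaled by the probability of the rule. An item $b$ cannot occur both in a member of $\mathcal D_{b_1}$ and in a member of $\mathcal D_{b_2}$, because combining them would repeat $b$. So $Q_b^a$ acts on this summand as $Q_b^{b_1}\otimes Q_b^{b_2}$, where at least one factor is the identity. By induction, for $i=1,2$,

$$Q^{b_i}_{a-1}\cdots Q^{b_i}_1=\Pi_{b_i}\Lambda_{b_i}=\Pi_{b_i}.$$

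The product in the lemma therefore acts on this summand as $\Pi_{b_1}\otimes\Pi_{b_2}$. This is the orthogonal projection onto $V_{b_1}\otimes V_{b_2}$, which is the part of $W_a$ in the summand. ∎

Put $Q_b=Q^m_b$, $P_0=I$ and $P_a=Q_a\cdots Q_1$. By Lemma 2, $P_{m-1}=P$.

Let $E_a\subseteq L^2(\mu)$ be the space of functions supported on derivations that contain $a$. By (3), $E_a$ is $L^2(\nu_a)\otimes L^2(\mu_a)$ with the inner product scaled by $p_a$. The operator $Q_a$ is $I\otimes\Pi_a$ on $E_a$ and the identity on $E_a^\perp$. In particular it is an orthogonal projection.

**Lemma 3.** *The operators $P_0,\dots,P_{m-1}$ are orthogonal projections with decreasing ranges. For $1\le a<m$, the difference $\Delta_a=P_{a-1}-P_a$ vanishes on $E_a^\perp$. On $E_a$ it equals $B_a\otimes(\Lambda_a-\Pi_a)$ for some operator $B_a$ on $L^2(\nu_a)$ with $\|B_a\|_{\mathrm{op}}\le1$.*

*Proof.* Fix $b<a$. A subderivation at $b$ contains only items at most $b$, so replacing it does not affect whether $a$ occurs. Hence $Q_b$ preserves $E_a$ and $E_a^\perp$. There are two cases for its action on $E_a$.

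- Suppose $b$ occurs in some member of $\mathcal D_a$. Then it occurs in no context of $\mathcal C_a$, since otherwise it would repeat in some $c[t]$. Thus $Q_b=I\otimes Q_b^a$ on $E_a$.
- Suppose $b$ occurs in no member of $\mathcal D_a$, so that $Q_b^a=I$. An occurrence of $b$ in a context is not an ancestor of the hole, because ancestors carry items larger than $a$. Replacing the subderivation at $b$ thus changes only the context, and $Q_b=S\otimes I$ on $E_a$ for some operator $S$. Since $Q_b$ is a contraction, so is $S$.

Multiplying over $b<a$ and applying Lemma 2 shows that $P_{a-1}=B_a\otimes\Lambda_a$ on $E_a$, where $B_a$ is a contraction.

We have $\Pi_a\Lambda_a=\Lambda_a\Pi_a=\Pi_a$, so $Q_a$ commutes with $P_{a-1}$ on $E_a$. It also does so on $E_a^\perp$, where it is the identity. By induction on $a$, the operator $P_a=Q_aP_{a-1}$ is a product of two commuting orthogonal projections. It is therefore an orthogonal projection whose range lies in that of $P_{a-1}$. The formula for $\Delta_a=(I-Q_a)P_{a-1}$ follows. ∎

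*Proof of Theorem 2.* By Lemma 3, the $\Delta_a$ are mutually orthogonal projections with sum $I-P$. Put

$$F_a=H_a(\Delta_af)=B_aH_a(f)(\Lambda_a-\Pi_a),\qquad G_a=H_a(\Delta_ag)=B_aH_a(g)(\Lambda_a-\Pi_a).$$

Then $\|F_a\|_{\mathrm{op}}\le\theta$. The functions $\Delta_af$ and $\Delta_ag$ lie in $E_a$, so (3) gives

$$\langle\Delta_af,\Delta_ag\rangle=p_a\langle F_a,G_a\rangle_F,$$
$$\sum_{a<m}p_a\|F_a\|_F^2=\|f-Pf\|^2\le\|f\|^2,\qquad\sum_{a<m}p_a\|G_a\|_F^2\le\|g\|^2. \tag{6}$$

(i) Multiplication by contractions increases neither rank nor Hilbert–Schmidt norm. Hence $G_a$ is within $\eta$ of an operator of rank at most $n$. Let $G_a'$ be its SVD truncated to rank $n$. Then $\|G'_a\|_F\le\|G_a\|_F$, and $\|G_a-G_a'\|_F\le\eta$ by the Eckart–Young theorem. The nuclear norm of $G_a'$ is at most $\sqrt n\,\|G_a'\|_F$, so

$$|\langle F_a,G_a\rangle_F|\le\theta\sqrt n\,\|G_a\|_F+\eta\,\|F_a\|_F .$$

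Now $\langle f-Pf,g\rangle=\sum_{a<m}p_a\langle F_a,G_a\rangle_F$. By Cauchy–Schwarz, (2) and (6),

$$\sum_{a<m}p_a\|G_a\|_F\le\sqrt N\,\|g\|,\qquad\sum_{a<m}p_a\|F_a\|_F\le\sqrt N\,\|f\|.$$

This proves (i).

(ii) Here $G_a$ has rank at most $n$. The Eckart–Young theorem gives $\|F_a-G_a\|_F^2\ge\|F_a\|_F^2-n\theta^2$. Therefore

$$\|f-g\|^2\ge\sum_{a<m}\|\Delta_a(f-g)\|^2=\sum_{a<m}p_a\|F_a-G_a\|_F^2\ge\|f-Pf\|^2-nN\theta^2. \qquad∎$$

## B Proof of Theorem 3

**Sampling.** A sample from $\mu_a$ is generated from the top down. It has at most $m\le R$ nodes.

The occurrence probabilities satisfy $p_m=1$ and $p_b=\sum p_aq_r$, where the sum is over the rules $r$ that have $b$ as a child and $a$ is the item of $r$. The only context at $m$ is the hole. To sample from $\nu_b$ for $b<m$, choose such a rule with probability $p_aq_r/p_b$. Then sample a context from $\nu_a$ recursively, and sample a derivation of the other child of $r$. By (3) this produces $\nu_b$. The time is polynomial however small $p_b$ is.

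**Estimation.** Let $X$ be a random vector with $\mathbb E\|X\|_2^2\le v$, where $v\ge1$. By Markov's inequality, an average of $\lceil36vD^2\rceil$ independent copies is within $1/(3D)$ of $\mathbb EX$ with probability at least $3/4$. Form $O(\log(2m/\delta))$ independent averages. With probability at least $1-\delta/m$, more than half of them are this close. In that event there is an average within $2/(3D)$ of more than half of the averages, and any such average is within $1/D$ of $\mathbb EX$.

Let $k_a=\dim W_a$, and let $R_a$ be the number of rules of $a$, so that $k_a\le R_aD^2$. Conditionally on the earlier steps, $\psi_a$ is fixed and $\mathbb E\|\psi_a(t)\|_2^2=k_a$. Since $|f|\le1$ and $t,t'$ are independent, the random matrix in (5) has expected squared Frobenius norm at most $k_a^2$. Symmetrizing its estimate does not increase the error. Likewise $\mathbb E\|f\psi_m\|_2^2\le k_m$.

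The total number of queries is thus
$$O\Big(\sum_ak_a^2D^2\log(2m/\delta)\Big)=O\big(R^2D^6\log(2R/\delta)\big).$$
Each $\psi_a(t)$ is evaluated from the leaves up by (4), so the running time is polynomial. With probability at least $1-\delta$ all $m$ estimates are accurate, and we assume this from now on.

**Accuracy.** For a vector $e$ we have $e^\top\Gamma_ae=\|H_a(f)(e^\top\psi_a)\|^2$. Hence $\Gamma_a$ is positive semidefinite, with trace at most $\|H_a(f)\|_F^2\le1$.

If $k_a\le D$, then $\Pi_a=\Lambda_a$ and there is nothing to prove. Otherwise, write $\lambda_j$ for the $j$th largest eigenvalue, so that $\lambda_{D+1}(\Gamma_a)\le1/D$. Let $e$ be a unit vector orthogonal to the columns of $U_a$. By Weyl's inequality,

$$e^\top\Gamma_ae\le\lambda_{D+1}(\hat\Gamma_a)+\frac1D\le\lambda_{D+1}(\Gamma_a)+\frac2D\le\frac3D .$$

The functions $e^\top\psi_a$ of this form are exactly the unit vectors in the range of $\Lambda_a-\Pi_a$. So $\|H_a(f)(\Lambda_a-\Pi_a)\|_{\mathrm{op}}^2\le3/D$.

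Finally $Pf=\beta^\top\psi_m$, which gives $\|h-Pf\|=\|\hat\beta-\beta\|_2\le1/D$. ∎

## C Proof of Theorem 4

Since $|u|\le1$, every function $zf$ passed to Algorithm 1 takes values in $[-1,1]$. One query to it costs one query to $y$ and one pass through at most $T$ stored updates. The running time now follows from Theorem 3.

With probability at least $1-\delta$, all of the at most $2T$ calls succeed. Assume that they do. Put $\xi=\varepsilon/5$ and note that $1/D\le\xi/4$. Write $P^z$ for the projection built by the call on $zf$.

**Termination.** Suppose an update is made with $z$, and let $f'$ be the new residual. Clipping cannot increase the distance to $y\in\{\pm1\}$. So, pointwise,
$$|f'|\le|f-z\bar h_z|=|zf-\bar h_z|.$$
The function $zf$ depends only on the observation, so $zf-\bar h_z$ is the conditional expectation of $zf-h_z$. By Jensen's inequality, and because $h_z$ lies in the range of $P^z$,

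$$\|f'\|^2\le\|zf-h_z\|^2=\|f\|^2-\|P^z(zf)\|^2+\|P^z(zf)-h_z\|^2 .$$

The last norm is at most $\xi/4$, and $\|h_z\|>\xi$ implies $\|P^z(zf)\|\ge3\xi/4$. Hence $\|f'\|^2\le\|f\|^2-\xi^2/2$.

Initially $\|f\|^2=1/4$. There are thus at most $1/(2\xi^2)\le13/\varepsilon^2$ updates, and the algorithm returns inside step 2.

**Error.** In the last round, $\|P^z(zf)\|\le5\xi/4=\varepsilon/4$ for both choices of $z$. Let $v$ have rank $(n,\varepsilon/(8\sqrt N))$ and $\|v\|\le1$. Theorem 2(i) gives

$$|\langle zf,v\rangle|\le\frac\varepsilon4+\sqrt{\frac{3nN}D}+\frac\varepsilon8\le\frac\varepsilon2. \tag{7}$$

We have $y=u+2f$ and $ug\le|u|=us$. Therefore

$$\ell_s-\ell_g=\frac{y(g-s)}2=f(g-s)+\frac{u(g-s)}2\le fg-fs .$$

Multiply by $w\ge0$ and take expectations:

$$\mathbb E_\mu[w(\ell_s-\ell_g)]\le\langle f,wg\rangle-\langle sf,w\rangle .$$

Apply (7) with $(z,v)=(1,wg)$ and with $(z,v)=(s,w)$. The right-hand side is at most $\varepsilon$. ∎

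## D Proof of Theorem 1

We first verify parsability. In all three settings the observation is compositional. A terminal rule has a fixed observation, and $o(r(t_1,t_2))=o_r(o(t_1),o(t_2))$. The operation $o_r$ respectively forms a tree, concatenates strings with the words of the rule, or joins assignments to disjoint sets of variables.

**Lemma 4.** *These three observation maps are parsable.*

*Proof.* This is the inside algorithm with vector values. Put $U_m=I$ and $\phi_m=\psi_m$, and define

$$X_a(x)=\sum_{t\in\mathcal D_a:\,o(t)=x}\mu_a(t)\,\phi_a(t),\qquad J_a(x)=\sum_{t\in\mathcal D_a:\,o(t)=x}\mu_a(t).$$

Then $\bar h(x)=\hat\beta^\top X_m(x)/J_m(x)$ whenever $J_m(x)>0$.

By (4), $X_a(x)$ is $U_a^\top$ applied to a vector with one block for each rule $r$ of $a$. For a terminal rule the block is $\sqrt{q_r}\,\mathbf 1[o(r)=x]$. For a rule with children $b_1,b_2$ it is

$$\sqrt{q_r}\sum_{(x_1,x_2):\,o_r(x_1,x_2)=x}X_{b_1}(x_1)\otimes X_{b_2}(x_2).$$

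The numbers $J_a(x)$ satisfy the analogous scalar recursion, with weights $q_r$ and a sum over the rules.

The recursion visits only subtrees of the input tree, substrings of the input string, or restrictions of the input assignment to the variables of an item. In each case there are polynomially many arguments, and each has polynomially many decompositions. ∎

*Proof of Theorem 1.* Build the chart of Lemma 1, with the tree of symbols as observation, and run Algorithm 2 with accuracy $\varepsilon/2$.

By (1), every $g\in\mathcal F_n$ has rank $(n,0)$ on this chart, and so does $w=1$. Theorem 4 shows that the expectation of $\ell_s-\ell_g$, conditioned on $|t|\le N$, is at most $\varepsilon/2$. The remaining trees have probability at most $\varepsilon/2$, and $\ell_s-\ell_g\le1$ on them. Hence $\mathrm{err}(s)\le\mathrm{err}(g)+\varepsilon$. ∎

## E Proof of Theorem 5

A string PCFG is a tree grammar whose symbols record the words in its rules, so Lemma 1 applies to it. In every part we argue as in Appendix D. It remains to bound the rank of the competitors, with permitted approximation error $\eta=\varepsilon/(16\sqrt N)$.

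(i) The number of accepting runs of an $n$-state automaton is computed by an $n$-state WTA. For an unambiguous automaton this number is the indicator of acceptance. The $\pm1$-valued version therefore has rank $(n+1,0)$.

(ii) Let $\omega_i(t)\in\{0,1\}$ indicate that some run on $t$ ends in state $i$. Let $\alpha_i(c)\in\{0,1\}$ indicate that $c$ has an accepting run with state $i$ at the hole. The tree $c[t]$ is accepted exactly when
$$\mathrm{OR}\big(\alpha_1(c)\omega_1(t),\dots,\alpha_n(c)\omega_n(t)\big)=1.$$

For every $0<\gamma\le1/3$ there is a multilinear polynomial of degree $O(\sqrt{n\log(1/\gamma)})$ that is within $\gamma$ of $\mathrm{OR}$ at every point of $\{0,1\}^n$ (Buhrman et al., 1999). Take $\gamma=\eta/2$, and let $j$ be the degree.

After substitution, each monomial is a function of $c$ times a function of $t$. There are at most $(n+1)^j$ monomials, including the constant one. The $\pm1$-valued acceptance function thus has rank $((n+1)^j,\eta)$.

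(iii) The string generated by $c[t]$ is $x_1xx_2$, where $x$ depends only on $t$ and $(x_1,x_2)$ depends only on $c$. A weighted string automaton has the form $g(x_1xx_2)=\alpha^\top M_{x_1}M_xM_{x_2}\omega$, with $n\times n$ matrices. Hence
$$g(x_1xx_2)=\sum_{i,j=1}^n(\alpha^\top M_{x_1})_i\,(M_{x_2}\omega)_j\cdot(M_x)_{ij},$$
and $g$ has rank $(n^2,0)$.

(iv) We may assume that the automaton is complete, at the cost of one more state. The factor $x$ is well matched. Reading it from state $i$ leaves the stack unchanged and ends in a state $\tau(i,x)$ that does not depend on the stack.

Let $\alpha_{ij}(c)=0$ unless reading $x_1$ ends in state $i$. In that case let $\alpha_{ij}(c)$ be the $\pm1$ output obtained by reading $x_2$ from state $j$, with the stack left by $x_1$. Then
$$g(x_1xx_2)=\sum_{i,j}\alpha_{ij}(c)\,\mathbf 1[\tau(i,x)=j],$$
so $g$ has rank $((n+1)^2,0)$. ∎

## F Proof of Theorem 6

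**The chart.** Make every product node binary, which increases the size by a constant factor. The *scope* of a node is its set of variables.

Each node $a$ is a mixture of leaves and product nodes with the same scope. The mixture weights are obtained by summing over paths through sum nodes. Take one item for each node $a$, with one rule for each component of positive weight in this mixture. The rule is terminal if the component is a leaf. Otherwise its children are those of the product node. Discard items that are unreachable from the root, and order the others by the size of their scope.

Scopes shrink strictly along a branch of a derivation, and nodes of which neither is an ancestor of the other have disjoint scopes. So no item repeats. We obtain a chart with $R=O(S^2)$ and $N=2k-1$ whose observation has the distribution of the network. In $c[t]$, the subderivation $t\in\mathcal D_a$ determines the variables in the scope of $a$, and $c$ determines the others.

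**(i)** For a halfspace $g$ and an item $a$, we can write $g(c[t])=\mathrm{sign}(A(c)+B(t))$ with real functions $A,B$. The sets $Y_c=\{t:B(t)\ge-A(c)\}$ are totally ordered by inclusion. Hence
$$\mu_a(Y_c\,\triangle\,Y_{c'})=|\mu_a(Y_c)-\mu_a(Y_{c'})|.$$

Divide $[0,1]$ into $n$ intervals of length $1/n$, and group the contexts according to the interval that contains $\mu_a(Y_c)$. Replace each row of the block by the row of a fixed representative of its group. The new block has rank at most $n$. Each row changes by $2$ in absolute value on a set of measure at most $1/n$, and is unchanged elsewhere.

So $g$ has rank $(n,2/\sqrt n)$ for every $n$. Apply Theorem 4 with $w=1$ and $n=\lceil256N/\varepsilon^2\rceil$.

**(ii)** A decision tree with $n$ leaves is a signed sum of $n$ conjunctions of literals. Each conjunction is a function of $c$ times a function of $t$. The tree therefore has rank $(n,0)$, and Theorem 4 applies with $w=1$. ∎

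## G Proof of Theorem 7

(i) For a rule $r$ of item $a$, let $\pi_r=p_aq_r$ be the probability that $r$ is used. Then $\sum_r\pi_r\le N$. Let $\hat\pi_r$ and $\hat p_a$ be the empirical frequencies, and put $\hat q_r=\hat\pi_r/\hat p_a$. If $\hat p_a=0$, choose any distribution $\hat q$ on the rules of $a$. In both cases $\hat\pi_r=\hat p_a\hat q_r$, so
$$p_a|q_r-\hat q_r|\le|\pi_r-\hat\pi_r|+\hat q_r\,|\hat p_a-p_a|.$$

Sum over the rules of $a$ and use $|\hat p_a-p_a|\le\sum_{r\text{ of }a}|\hat\pi_r-\pi_r|$. This gives
$$p_a\cdot\frac12\sum_{r\text{ of }a}|q_r-\hat q_r|\le\sum_{r\text{ of }a}|\pi_r-\hat\pi_r|.$$

Generate derivations from the two charts from the top down, coupling the rule choices optimally until they first differ. The left-hand side bounds the probability that the first difference occurs at item $a$. The total variation distance is therefore at most $\sum_r|\pi_r-\hat\pi_r|$. Its expectation is at most
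$$\sum_r\sqrt{\pi_r/M}\le\sqrt{NR/M}.$$

(ii) Build the chart of Lemma 1, and run Algorithm 2 with rank parameter $nk$ and accuracy $\varepsilon/(2K)$. This run does not involve $\mu'$.

By the assumption on $G$, the derivations of the chart correspond bijectively to the trees with at most $N$ nodes in the support of $\mu_G$. On these trees $\mu\ge\mu_G$. Let $\mu'$ be as in the statement. Its support lies in that of $\mu_G$, because the sum in the hypothesis is finite. Put
$$w=\frac{\mu'}{K\mu}.$$
Then
$$\|w\|^2=K^{-2}\sum_{|t|\le N}\frac{\mu'(t)^2}{\mu(t)}\le1.$$

By (1), each block of $\mu'$ has rank at most $k$. By (3), division by $\mu$ only rescales its rows and columns. So $w$ has rank $(k,0)$. The rank of an entrywise product is at most the product of the ranks, so $wg$ has rank $(nk,0)$ for every $g\in\mathcal F_n$.

Theorem 4 now gives, simultaneously for all such $\mu'$ and $g$,
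$$\sum_{|t|\le N}\mu'(t)\,\big(\ell_s(t)-\ell_g(t)\big)=K\,\mathbb E_\mu[w(\ell_s-\ell_g)]\le\frac\varepsilon2.$$
Trees with more than $N$ nodes contribute at most another $\varepsilon/2$. ∎
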